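# Post-ADC Inference Without Conditioning: Valid and Near-Minimax Intervals After Arbitrary Active Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can be learned from a dataset is limited by the way it was gathered. For active data collection (ADC) with Gaussian noise, Nishino, Shiraishi, Katsuoka and Takeuchi obtained valid $p$-values and confidence intervals for data-dependent linear targets by conditioning on the query trajectory and on the target. Their method needs a finite candidate set and a known, piecewise-linear algorithm. We show that its intervals for top-$n$ performance need not shrink as the sample grows. We then replace conditioning by a martingale bias correction. The resulting inference is valid in finite samples for every search space, objective and algorithm, and the algorithm may be unknown. For every countable class of bounded rules that weight a query by its features and its response, we determine the minimax interval length up to a factor $\log N$ in terms of a smoothed sequential Rademacher complexity. For the best $\gamma N$ of $N$ queries, our half-length is of order $(\log N)^{1/4}(\log\log N)^{1/2}N^{-1/2}$, and neither this rate nor its leading constant can be improved.

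## 1 Introduction

A confidence statement must account for the process that produced the data. In active data collection (ADC), each query is chosen in view of earlier responses. The analyst may then pick a question by looking at the same responses, and ask, for instance, how good the best configurations found by an optimizer really are. Both choices bias the obvious answer.

Nishino, Shiraishi, Katsuoka and Takeuchi [1] call this problem *post-ADC inference*. They condition on the query trajectory, the selected target and a residual statistic, and obtain a truncated normal pivot. Their Theorems 5.1 and 5.2 give type-I error control and exact coverage with no assumption on the objective. The candidate set must be finite. To compute the pivot, the algorithm and the target rule must also be known and piecewise linear. The theorems do not bound the length of the interval.

This paper removes these restrictions and determines how short a valid interval can be. Our starting point is that the bias of selecting a response *because it is large* can be removed one observation at a time. The remaining error is almost a martingale, whatever the algorithm does next. We therefore need not model the trajectory, and we pay only for choices made in hindsight, such as a threshold or a window. Our coverage is marginal and at least $1-\alpha$. We show that on continuous domains one cannot insist on equality without losing bounded intervals.

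**Related work.** The pivot of [1] descends from the polyhedral method [2], which Chen and Andrews [3] developed for batched adaptive experiments. Polyhedral intervals can have infinite expected length [4]. Randomized selection [5, 6], also treated in Appendix E of [1], shortens them, but it changes which queries and targets are selected. Unconditional alternatives include simultaneous inference [7] and its refinements for a selected winner [8, 9, 10]. These work with a fixed Gaussian mean vector, whereas the means of the responses under ADC depend on earlier noise.

Estimating the total mean of the observations above a threshold is an older problem [11, 12, 13], and smoothed Stein corrections also appear in [14]. The closest work is that of Chen, Lei, Sudijono, Sun and Xie [15]. For independent responses, they use a sinc-kernel Stein correction to estimate the expected welfare of threshold rules. They prove regret bounds, and they obtain the minimax rate $(\log N)^{1/4}N^{-1/2}$ for a prespecified rule. Our correction is a variant of theirs, and we do not claim that idea. Fourier lower bounds for normal mixtures appear in [16].

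We also borrow exponential supermartingales and stitching [17, 18], as well as sequential symmetrization, including its version for smoothed adversaries [19, 20]. Sequential complexities are known to govern uniform laws of large numbers under adaptive sampling [20, 21]. Those results concern a given empirical average. Our lower bounds concern every estimator of the unobserved means.

**Contributions.** First, in §3, we prove that the top-$n$ intervals of [1] do not shrink at constant objectives, for any algorithm covered there. Second, in §4, we give finite-sample $p$-values and intervals for arbitrary algorithms, search spaces and linear targets. Third, in §5.1, we characterize the minimax length for general classes of selection rules. Fourth, in §5.2, we find the exact asymptotic minimax length for top-$n$ performance under ADC. It exceeds the rate of [15] by a factor $\sqrt{\log\log N}$, and one adaptive decision suffices to force this factor. All proofs are in Appendix A.

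## 2 Active Data Collection

Let $\mathcal X$ be a measurable space, and fix a budget $N\ge3$. Write $\mathcal D_t=((x_1,Y_1),\dots,(x_t,Y_t))$. An ADC algorithm is a sequence of measurable maps
$$x_t=\mathcal A_t(\mathcal D_{t-1},\Omega),\qquad t\in[N],$$
where $\Omega$ is a random seed. Our procedures use the data $\mathcal D_N$, but not $\mathcal A_t$ or $\Omega$.

We call an algorithm *polyhedral* if $\mathcal X$ is finite, there is no seed, and, for each sequence of past queries, the next query is constant on the cells of a finite polyhedral partition of the response space. This is the class of [1], and it contains GP-UCB and TPE on a grid. The general definition also admits continuous acquisition maximization, Thompson sampling, refitted hyperparameters and human intervention.

## 3 Target of Inference and Difficulty of Conditional Inference

### 3.1 Data Model

As in [1], the noise is Gaussian with known variance. We measure responses in units of its standard deviation, so that
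$$Y_t=\mu_t+\varepsilon_t,\qquad \mu_t=f_\star(x_t),\qquad \varepsilon_t\overset{\rm iid}{\sim}\mathcal N(0,1).$$
The objective $f_\star$ is an unknown measurable function, and the noise is independent of $\Omega$. Let $\mathbb E_{t-1}$ denote expectation given $(\Omega,\mathcal D_{t-1})$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The function $\Lambda(u)=\phi(\Phi^{-1}(u))$ is concave and symmetric about $1/2$. Unmarked vector norms are Euclidean.

### 3.2 Target of Inference and Validity Goals

The target is $\Delta=\eta^\top\mu$, where the weight vector $\eta\in\mathbb R^N$ depends on the data. We separate the part of this dependence that uses hindsight from the part that does not.

**Definition 3.1.** A *rule* $g$ is a sequence of measurable maps $g_t(\mathcal D_{t-1},x_t,y)\in[-1,1]$, abbreviated $g_t(y)$. Its weight vector and target are
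$$\eta^g=(g_t(Y_t))_{t\le N},\qquad \Delta^g=(\eta^g)^\top\mu.$$
The rule is *predictable* if no $g_t$ depends on $y$. A *dictionary* is a countable set $\mathcal G$ of rules with masses $w(g)>0$ summing to at most one. It is fixed in advance.

We allow all targets of the form
$$\Delta=\sum_{i=1}^k c_i\Delta^{g^{(i)}},\tag{1}$$
where $k$, the real coefficients $c_i$ and the rules $g^{(i)}\in\mathcal G$ are arbitrary measurable functions of the full dataset. Every linear target has this form once $\mathcal G$ contains the $N$ coordinate rules $g_t=\mathbf 1\{t=i\}$. A better dictionary gives a shorter interval.

**Example 1: high versus low region.** The contrast between two selected cubes in $\mathbb R^d$ is a combination of two predictable rules $\mathbf 1\{x_t\in Q\}$. Boxes $Q$ with rational corners suffice, since a closed cube can be enlarged slightly without capturing another query.

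**Example 2: top-$n$ performance.** Let $1\le n<N$, order the responses as $Y_{(1)}>\dots>Y_{(N)}$, and let $\mathcal I$ index the $n$ largest. Then
$$\Delta^{\rm top}=\frac1n\sum_{t\in\mathcal I}\mu_t$$
equals $\Delta^g/n$ for $g=\mathbf 1_{(\tau,\infty)}$ and any rational $\tau\in[Y_{(n+1)},Y_{(n)})$. Only the number $\tau$ is chosen in hindsight.

We seek an interval $C_{1-\alpha}$ and a $p$-value such that, for every $f_\star$,
$$\mathbb P(\Delta\in C_{1-\alpha})\ge1-\alpha,\qquad \mathbb P(\Delta\le0,\ p\le\alpha)\le\alpha.$$

### 3.3 Why Exact Conditioning Is Not Enough

Suppose that $f_\star$ is constant and $n/N\to\gamma\in(0,1)$. The observed top-$n$ average then exceeds $\Delta^{\rm top}$ by $\Lambda(\gamma)/\gamma+o_P(1)$. A valid interval that contains the observed average therefore cannot shrink. Conditioning does not repair this.

**Proposition 3.1.** *Take any polyhedral algorithm, the target $\Delta^{\rm top}$ with $n\le N/2$, and $f_\star\equiv c\ge0$. The selective $p$-value and equal-tailed interval of [1] satisfy, for every $h>0$,*
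$$\mathbb P(p_{\rm sel}\le\alpha)\le\alpha+\sqrt{2\pi}\,c,\qquad \mathbb P(\text{length}\ge h)\ge1-2\alpha-\sqrt{2\pi}\,h.$$

For example, at level $0.05$ the power against $c=0.1$ is below $0.31$, however large $n$ and $N$ are. On continuous domains, exact coverage is itself an obstacle, even when the algorithm is known.

**Proposition 3.2.** *Let $1\le n<N$. There is a deterministic algorithm on a Euclidean search space with the following property. If an interval covers $\Delta^{\rm top}$ with probability exactly $1-\alpha$ for every bounded measurable $f_\star$, then at $f_\star\equiv0$ it is unbounded with probability at least $1-\alpha-1/\binom Nn$.*

## 4 Martingale Correction for Post-ADC Analysis

### 4.1 The Corrected Statistic

Fix a Schwartz function $K$, and put $\delta_K=\|\phi'-K*\phi'\|_1$. For a rule $g$, define
$$b^g_t=(K'*g_t)(Y_t),\qquad \widehat\Delta^g=\sum_{t=1}^N\bigl(g_t(Y_t)Y_t-b_t^g\bigr).\tag{2}$$
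The correction vanishes for predictable rules. For $g=\mathbf 1_{(\tau,\infty)}$ it is $b_t^g=K(Y_t-\tau)$.

**Lemma 4.1.** *For every algorithm, objective and rule,*
$$\bigl|\mathbb E_{t-1}[g_t(Y_t)\varepsilon_t-b_t^g]\bigr|\le\delta_K.$$
*For $\omega,s>0$, the kernel $K_{\omega,s}(u)=\frac{\sin\omega u}{\pi u}e^{-s^2u^2/2}$ satisfies*
$$\delta_{K_{\omega,s}}\le\Bigl(1+\frac1s\Bigr)\exp\Bigl(-\frac{\omega^2}{2(1+s^2)}\Bigr),\qquad \|K_{\omega,s}'\|_1\le\frac{\omega^2}s+\omega.$$

The first bound requires no regularity of $g$ and is uniform in $\mu_t$. This uniformity is what makes it usable under feedback.

### 4.2 $p$-Values and Confidence Intervals

For $\alpha\in(0,1)$ and $j\in\mathbb Z$, set
$$H=\frac{3N}\alpha,\qquad B=2\sqrt{\log H}+\|K'\|_1,$$
$$v_j=\sqrt N\,e^{\operatorname{sgn}(j)\sqrt{|j|}},\qquad \ell_j(g)=\log\frac{10(1+|j|)^2}{\alpha\,w(g)}.$$
Define the observable scale and radius
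$$v(g)=\|b^g\|+2\|\eta^g\|\sqrt{\log(H/\|\eta^g\|^2)},$$
$$r_\alpha(g)=N\delta_K+1+\inf_{j:\,v_j\ge v(g)}\Bigl\{v_j\sqrt{2\ell_j(g)}+B\ell_j(g)\Bigr\}.\tag{3}$$
The second term of $v(g)$ is zero when $\eta^g=0$. For a predictable rule, we use instead the usual Gaussian martingale radius
$$r_\alpha(g)=\inf_{j:\,v_j\ge\|\eta^g\|}v_j\sqrt{2\ell_j(g)}.$$

**Lemma 4.2.** *With probability at least $1-\alpha$, we have $|\widehat\Delta^g-\Delta^g|\le r_\alpha(g)$ for all $g\in\mathcal G$.*

For a target (1), put $\widehat\Delta=\sum_ic_i\widehat\Delta^{g^{(i)}}$ and $r_\alpha=\sum_i|c_i|\,r_\alpha(g^{(i)})$. Our outputs are
$$C_{1-\alpha}=[\widehat\Delta-r_\alpha,\ \widehat\Delta+r_\alpha],\qquad p=\inf\{\alpha\in(0,1):\widehat\Delta>r_\alpha\},\tag{4}$$
with $\inf\emptyset=1$.

**Theorem 4.1.** *For every search space, ADC algorithm, objective and target (1),*
$$\mathbb P(\Delta\le0,\ p\le\alpha)\le\alpha\qquad\text{for all }\alpha\in(0,1).$$

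**Theorem 4.2.** *In the same generality,*
$$\mathbb P(\Delta\in C_{1-\alpha})\ge1-\alpha\qquad\text{for all }\alpha\in(0,1).$$

The coverage holds simultaneously over all targets (1). The analyst therefore need not be able to describe how the target was chosen.

## 5 Optimal Length of the Confidence Intervals

### 5.1 General Classes of Rules

Write a query as $x=(z,i)\in\mathcal S\times\mathbb N$. The features $z$ are what the rules look at. The label $i$ lets candidates with equal features have different objective values, and only the lower bound needs it. Let $\mathcal G$ be any countable class of measurable functions $g:\mathcal S\times\mathbb R\to[-1,1]$ that contains the constant $1$. Its targets are
$$\Delta^g=\sum_tg(z_t,Y_t)\mu_t.$$

For $R\in[1,\infty]$, let $r_N^\star(R)$ be the infimum of the numbers $r$ for which some estimators $\widetilde\Delta^g(\mathcal D_N)$ satisfy
$$\mathbb P\Bigl(\sup_{g\in\mathcal G}|\widetilde\Delta^g-\Delta^g|\le r\Bigr)\ge1-\alpha$$
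for every algorithm and every objective with $|f_\star|\le R$. This is the smallest fixed half-length that is valid however the data are collected and however $g$ is then selected.

We use a smoothed sequential Rademacher complexity of the kind studied in [19]. An *$R$-strategy* is a sequence $(z_t,m_t,e_t,\xi_t)$, adapted to some filtration, with two properties:

- the move $(z_t,m_t)$ is predictable, and $|m_t|\le R$;
- given the past, $e_t$ is standard normal and $\xi_t$ is an independent uniform sign.

Define
$$\mathfrak R_N(R)=\sup_{R\text{-strategies}}\ \mathbb E\sup_{g\in\mathcal G}\Bigl|\sum_{t=1}^N\xi_t\,g(z_t,m_t+e_t)\Bigr|.$$

**Theorem 5.1.** *Let $\alpha\in(0,1/2)$. There are positive constants $c_\alpha,C_\alpha$, depending only on $\alpha$, such that for every class $\mathcal G$ as above, every $R\in[1,\infty]$ and every $a\in[1,\sqrt{\log N}]$,*
$$c_\alpha\,\mathfrak R_N(R-1)\ \le\ r_N^\star(R)\ \le\ C_\alpha\,\frac{\log N}{a}\,\mathfrak R_N(R+a).$$
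*The upper bound is attained by (2), with a kernel that depends only on $N$ and $a$.*

For unrestricted objectives the two sides differ by a factor $O(\sqrt{\log N})$. In contrast, the uncorrected statistic can have error of order $N$ for a single rule.

**Windows.** A finite class has $\mathfrak R_N\le\sqrt{2N\log(2|\mathcal G|)}$ by the sub-Gaussian maximal inequality. For boxes over $M\ge2$ feature values in $\mathbb R^d$, this is $O(\sqrt{dN\log M})$.

For windows that slide continuously, $\mathfrak R_N\ge N/2$. To see this, keep an interval of possible left edges, shorter than the window, and query its midpoint. Retain the half whose windows contain that point if $\xi_t=1$, and the other half otherwise. The final window contains exactly the queries with positive sign. Thus no method gives half-length $o(N)$ simultaneously over such windows.

**Thresholds.** For $g=\mathbf 1_{(\tau,\infty)}$ with $\tau$ rational, $\mathfrak R_N(R)=O(\sqrt{N\log(NR)})$ on every search space. Indeed, $\tau$ can be rounded to a grid of mesh $N^{-2}$ in $[-R-N,R+N]$ at expected cost $O(1)$. This is because only $O(1)$ responses are expected outside that range, and only $O(1)$ pairs are expected within distance $N^{-2}$.

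For $R=\infty$, bisecting $m_t$ on a scale much larger than the noise gives $\mathfrak R_N\ge N/2$. A uniform length guarantee for this class therefore needs some restriction on the size of $f_\star$, although validity needs none.

### 5.2 The Exact Constant for Top-$n$ Performance

Take $K=K_{\omega,s}$ with
$$s=(\log N)^{-1/4},\qquad \omega=\sqrt{(1+s^2)\log N}.$$
The *level* of a dyadic rational $\tau$ is the least $k\ge0$ with $2^k\tau\in\mathbb Z$. For $\tau$ of level $k$, let
$$w_0(\tau)=\frac{1}{5\cdot2^k(1+k)^2(1+|\tau|)^2}.$$
Level $k$ contributes at most $3/(5(1+k)^2)$, so $\sum_\tau w_0(\tau)\le1$. The dictionary consists of the rules $\mathbf 1_{(\tau,\infty)}$, with mass $w_0(\tau)/2$, and the rules $\mathbf 1_{(\tau,\tau']}$, with mass $w_0(\tau)w_0(\tau')/2$.

Let $\tau_3$ be the smallest dyadic rational of least level in $[Y_{(n+1)},Y_{(n)})$. Set
$$k_1=\lceil\log_2(\omega\log(e\omega))\rceil,\qquad k_2=4k_1,\qquad \tau_i=2^{-k_i}\lfloor2^{k_i}\tau_3\rfloor\quad(i=1,2).$$
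We apply (4) to the representation
$$\Delta^{\rm top}=\frac1n\bigl(\Delta^{g^{(1)}}-\Delta^{g^{(2)}}-\Delta^{g^{(3)}}\bigr),\tag{5}$$
where $g^{(1)}=\mathbf 1_{(\tau_1,\infty)}$, $g^{(2)}=\mathbf 1_{(\tau_1,\tau_2]}$ and $g^{(3)}=\mathbf 1_{(\tau_2,\tau_3]}$. Terms with an empty interval are omitted. The centre of the confidence interval is
$$\widehat\Delta=\frac1n\sum_{t\in\mathcal I}Y_t-\frac1n\sum_{t=1}^NK(Y_t-\tau_3).$$

This interval is valid for every objective. We measure its length over the class $\mathcal P_N(R)$ of pairs $(\mathcal A,f_\star)$, on arbitrary search spaces, with $\mathbb E\sum_t\mu_t^2\le R^2N$.

**Theorem 5.2.** *Let $n/N\to\gamma\in(0,1)$, and fix $R>0$ and $\epsilon\in(0,1)$. Put*
$$\rho_N=\frac1\gamma\sqrt{\frac{\Lambda(\gamma)\,\sqrt{\log N}\,\log\log N}{\pi N}}.$$

*(i) For each $\alpha\in(0,1)$, the interval built from (5) satisfies*
$$\inf_{\mathcal P_N(R)}\mathbb P\bigl(r_\alpha\le(1+\epsilon)\rho_N\bigr)\to1.$$

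*(ii) Let $\alpha<1/2$. There are polyhedral algorithms $\mathcal A^{(N)}$, each making one adaptive decision, with the following property. Any intervals that cover $\Delta^{\rm top}$ with probability at least $1-\alpha$ whenever $(\mathcal A^{(N)},f_\star)\in\mathcal P_N(R)$ satisfy*
$$\liminf_{N\to\infty}\ \sup_{f_\star:\,(\mathcal A^{(N)},f_\star)\in\mathcal P_N(R)}\mathbb P\bigl(\text{half-length}>(1-\epsilon)\rho_N\bigr)\ge1-2\alpha.$$

Part (ii) permits intervals tailored to the algorithm. Thus knowing the algorithm, and restricting it to the class of [1], gives no first-order gain in the worst case.

Part (i) implies that our test has power tending to one at every constant objective $c>0$, in contrast with Proposition 3.1.

For polyhedral algorithms, nearly exact coverage can also be retained. Fix $\beta\in(0,\alpha)$, and intersect our level-$(1-\beta)$ interval with the level-$(1-\alpha+\beta)$ interval of [1]. The coverage of the intersection lies in $[1-\alpha,1-\alpha+\beta]$. It obeys the length bound in (i), because $\rho_N$ does not depend on the level.

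## 6 Discussion and Limitations

Finite-sample post-ADC inference requires neither a finite candidate set nor a description of the algorithm. Its attainable precision is governed by how well a choice made in hindsight can correlate with sequentially revealed signs.

Four limitations remain.

- We keep the assumption of Gaussian noise with known variance.
- Our guarantees are marginal, like the statements of Theorems 5.1 and 5.2 in [1]. The method of [1] is also valid conditionally on selection, and ours does not claim this.
- Theorem 5.1 leaves a logarithmic gap and a shift in $R$. It concerns the worst choice of a rule from $\mathcal G$, and a particular selector may admit shorter intervals.
- The lower-order terms in Theorem 5.2 decay slowly. At small budgets, or when selection is clear-cut, the interval of [1] may be shorter.

## Appendix A: Proofs

Auxiliary notation is local to each subsection.

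### A.1 Proof of Proposition 3.1

The responses are i.i.d. $\mathcal N(c,1)$. Let $T$ be the observed top-$n$ average. By Lemma 5.1 of [1], given the trajectory, the set $\mathcal I$ and the residual $Y-T\mathbf 1_{\mathcal I}$, the law of $T$ is $\mathcal N(c,1/n)$ truncated to a set determined by these variables. Write $Q_\theta$ for the same truncation of $\mathcal N(\theta,1/n)$.

Changing $T$ with the residual fixed shifts all selected responses equally. Hence the gap $D=Y_{(n)}-Y_{(n+1)}\ge0$ equals $T$ minus a function of the conditioning variables. For $h\ge0$,
$$\frac{dQ_{c-h}}{dQ_c}=\frac{e^{-nhD}}{\int e^{-nhD}\,dQ_c}\ge1-nhD.$$
A rejection region of $Q_{c-h}$-probability $\alpha$ thus has unconditional probability at most $\alpha+nh\,\mathbb ED$.

Concavity gives $\Lambda(u)\ge\sqrt{2/\pi}\,u(1-u)$. Therefore
$$\mathbb ED=\binom Nn\int_0^1\frac{u^n(1-u)^{N-n}}{\Lambda(u)}\,du\le\sqrt{\frac\pi2}\,\frac{N}{n(N-n)}\le\frac{\sqrt{2\pi}}n.$$
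Taking $h=c$ proves the power bound. The interval omits $c-h$ with probability at most $\alpha+\sqrt{2\pi}h$, and omits $c$ with probability $\alpha$. This proves the length bound. ∎

### A.2 Proof of Proposition 3.2

Let $m=N-n$ and $\mathcal X=\mathbb R\times\mathbb R^m$. The algorithm queries $(t,0)$ for $t\le m$, and $(t,Y_1,\dots,Y_m)$ for $t>m$. Let $L=|\mathcal I\cap[m]|$.

For $a,v\in\mathbb R$ and $y\in\mathbb R^m$, let $h_{a,v}(y)$ be the probability that the interval contains $(aL+v(n-L))/n$, when the first $m$ responses equal $y$ and the others are i.i.d. $\mathcal N(v,1)$.

Fix a Borel set $E\subset\mathbb R^m$. Let $f_\star$ equal $a$ at the first $m$ queries. At later queries, let it equal $v$ if the recorded vector lies in $E$, and $0$ otherwise. Exact coverage gives
$$\int\bigl(\mathbf 1_Eh_{a,v}+\mathbf 1_{E^c}h_{a,0}\bigr)\,d\mathcal N(a,1)^{\otimes m}=1-\alpha.$$
Since $E$ is arbitrary, $h_{a,v}=h_{a,0}$ Lebesgue-almost everywhere.

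Let $v\to\infty$ along the integers. For fixed $y$, the probability that $L>0$ tends to zero, so $h_{a,v}(y)-h_{0,v}(y)\to0$. Hence $h_{a,0}=h_{0,0}$ almost everywhere.

Integrating against $\mathcal N(0,1)^{\otimes m}$ shows that, at $f_\star\equiv0$, the interval contains $aL/n$ with probability $1-\alpha$ for every $a$. Letting $a\to\infty$ gives
$$\mathbb P(\text{unbounded})+\mathbb P(L=0)\ge1-\alpha.$$
By exchangeability, $\mathbb P(L=0)=1/\binom Nn$. ∎

### A.3 Proof of Lemma 4.1

Given the past, $g_t$ and $\mu_t$ are fixed. Direct integration gives
$$\mathbb E_{t-1}[g_t(Y_t)\varepsilon_t]=(g_t*\phi')(\mu_t),\qquad \mathbb E_{t-1}b^g_t=(g_t*K*\phi')(\mu_t).$$
The first claim follows from $|g_t|\le1$.

For $K=K_{\omega,s}$, write
$$K(u)=\frac1{2\pi}\int_{-\omega}^\omega e^{i\zeta u-s^2u^2/2}\,d\zeta.$$
Differentiating and integrating the modulus gives $\|K'\|_1\le\omega^2/(s\sqrt{2\pi})+2\omega/\pi$.

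Put $q=1+s^2$. The convolution of $e^{i\zeta u-s^2u^2/2}$ with $\phi$ is
$$F(x,\zeta)=q^{-1/2}\exp\Bigl(-\frac{s^2x^2-2ix\zeta+\zeta^2}{2q}\Bigr),$$
and $(2\pi)^{-1}\int_{\mathbb R}F(x,\zeta)\,d\zeta=\phi(x)$. Thus $\phi-K*\phi=(2\pi)^{-1}\int_{|\zeta|>\omega}F\,d\zeta$. Since $|\partial_xF|\le q^{-1}(s^2|x|+|\zeta|)|F|$,
$$\delta_K\le\frac1{2\pi q^{3/2}}\int_{|\zeta|>\omega}\Bigl(2q+\frac{\sqrt{2\pi q}}s|\zeta|\Bigr)e^{-\zeta^2/(2q)}\,d\zeta\le\sqrt{\frac2\pi}\Bigl(1+\frac1s\Bigr)e^{-\omega^2/(2q)}.$$
The last step uses $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. ∎

### A.4 Proofs of Lemma 4.2 and Theorems 4.1 and 4.2

Let $E_0=\{\sum_te^{\varepsilon_t^2/4}\le H\}$. Markov's inequality gives $\mathbb P(E_0^c)\le\sqrt2\,\alpha/3<\alpha/2$. On $E_0$ we have $|\varepsilon_t|\le c:=2\sqrt{\log H}$ for all $t$. Jensen's inequality with weights $\eta_t^2/\|\eta\|^2$ also gives, on $E_0$,
$$\sum_t\eta_t^2\varepsilon_t^2\le4\|\eta\|^2\log\frac H{\|\eta\|^2}\qquad\text{for all }\eta\in[-1,1]^N.\tag{6}$$

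Fix a rule $g$ that is not predictable, and put
$$D_t=\eta_t^g\varepsilon_t\mathbf 1\{|\varepsilon_t|\le c\}-b_t^g.$$
Then $|D_t|\le B$. Since $2\phi(c)\le1/N$, Lemma 4.1 gives $|\mathbb E_{t-1}D_t|\le\delta:=\delta_K+1/N$.

Fix $j\in\mathbb Z$ and a sign. Set $u=v_j/\sqrt{2\ell_j(g)}$ and $\lambda=1/(B+u)$. The products $\prod_{i\le t}(1\pm\lambda D_i)e^{-\lambda\delta}$ form a positive supermartingale starting at one. Apply Markov's inequality and the bound
$$\log(1+x)\ge x-\frac{x^2}{2(1-\lambda B)}\qquad(|x|\le\lambda B).$$
Since $\lambda/(1-\lambda B)=1/u$, we obtain, outside an event of probability at most $e^{-\ell_j(g)}$,
$$\pm\sum_tD_t\le N\delta+(B+u)\ell_j(g)+\frac1{2u}\sum_tD_t^2.\tag{7}$$

For a predictable rule, $\exp(\pm u^{-1}\sum_t\eta^g_t\varepsilon_t-\|\eta^g\|^2/(2u^2))$ has mean one. With the same failure probability,
$$\pm\sum_t\eta_t^g\varepsilon_t\le u\,\ell_j(g)+\frac{\|\eta^g\|^2}{2u}.\tag{8}$$

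Summed over rules, integers and signs, the failure probabilities are at most $\frac\alpha5(\frac{\pi^2}3-1)<\frac\alpha2$. So, with probability at least $1-\alpha$, the event $E_0$ and all the inequalities (7) and (8) hold.

On that event, $\sum_tD_t=\widehat\Delta^g-\Delta^g$, and (6) gives $\sum_tD_t^2\le v(g)^2$. Also,
$$u\,\ell_j(g)+\frac{v_j^2}{2u}=v_j\sqrt{2\ell_j(g)}.$$
Taking the infimum over admissible $j$ in (7) or (8) proves Lemma 4.2. Theorem 4.2 follows by the triangle inequality.

Finally, $r_\alpha$ is nonincreasing in $\alpha$. If $\Delta\le0$ and $p\le\alpha$, then $\Delta\notin C_{1-\alpha'}$ for every $\alpha'\in(\alpha,1)$. Letting $\alpha'\downarrow\alpha$ proves Theorem 4.1. ∎

### A.5 Proof of Theorem 5.1: Upper Bound

**The kernel.** Put $s=2\sqrt{\log N}/a\ge2$ and $\omega=\sqrt{2(1+s^2)\log N}$. Then $s\le\omega\le4(\log N)/a$. Take
$$K(u)=\frac1\omega\int_\omega^{2\omega}K_{\zeta,s}(u)\,d\zeta=\omega\,\kappa(\omega u)\,e^{-s^2u^2/2},\qquad \kappa(u)=\frac{\cos u-\cos2u}{\pi u^2}.$$
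Lemma 4.1 and averaging give $N\delta_K\le2$. Both $\kappa$ and $\kappa'$ are integrable, and
$$|K'(u)|\le\bigl(\omega^2|\kappa'(\omega u)|+s\omega|\kappa(\omega u)|\bigr)e^{-s^2u^2/4}.$$
Hence, for an absolute constant $C$,
$$\|K'\|_1\le C\omega,\qquad \int_{|u|>a}|K'|\le C\omega/N.\tag{9}$$

**Symmetrization.** Let $c=\sqrt{2\log N}\le\omega$ and $\bar e=e\,\mathbf 1\{|e|\le c\}$. Define
$$h_t^g(e)=g(z_t,\mu_t+e)\,\bar e-\int K'(u)\,g(z_t,\mu_t+e-u)\,du.$$
Let $(\varepsilon_t')$ be an independent copy of the noise. Lemma 4.1, the bound $\mathbb E|\varepsilon_t-\bar\varepsilon_t|\le1/N$ and Jensen's inequality give
$$\mathbb E\sup_g|\widehat\Delta^g-\Delta^g|\le4+\mathbb E\sup_g\Bigl|\sum_t\bigl(h_t^g(\varepsilon_t)-h_t^g(\varepsilon_t')\bigr)\Bigr|.$$

Draw independent uniform signs $\xi_t$. Let $(e_t,e_t')$ equal $(\varepsilon_t,\varepsilon_t')$ if $\xi_t=1$, and the swapped pair otherwise. The summand becomes $\xi_t(h_t^g(e_t)-h_t^g(e_t'))$. In the filtration containing the seed and all variables up to time $t$, both $(z_t,\mu_t,e_t,\xi_t)$ and $(z_t,\mu_t,e_t',\xi_t)$ are $R$-strategies. It suffices to bound $\mathbb E\sup_g|\sum_t\xi_th_t^g(e_t)|$.

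**The first term of $h_t^g$.** Given all variables so far, draw independent signs $\xi_t'$ with means $\xi_t\bar e_t/c$. Given the past and $e_t$, the sign $\xi_t'$ is uniform. So $(z_t,\mu_t,e_t,\xi_t')$ is an $R$-strategy in the enlarged filtration. By Jensen's inequality, this term contributes at most $c\,\mathfrak R_N(R)$.

**The second term of $h_t^g$.** For $|u|\le a$, the sequence $(z_t,\mu_t-u,e_t,\xi_t)$ is an $(R+a)$-strategy. For $|u|>a$, bound the signed sum by $N$. By (9), this term contributes at most $C\omega(\mathfrak R_N(R+a)+1)$.

The constant rule gives $\mathfrak R_N\ge1$. The expected supremum of the errors is therefore $O(\omega\,\mathfrak R_N(R+a))$, and Markov's inequality completes the proof. ∎

### A.6 Proof of Theorem 5.1: Lower Bound

Let $r$ be an admissible half-length, and put $\kappa=1-2\alpha$.

**Step 1: a parametric bound.** Use a fixed design and the objectives $f_\star\equiv\pm\kappa/\sqrt N$. The targets of the constant rule are $\pm\kappa\sqrt N$. The total variation distance between the two data laws is $2\Phi(\kappa)-1<\kappa$, so the two coverage events intersect. Hence
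$$r\ge\kappa\sqrt N.\tag{10}$$

**Step 2: a strategy with concentrated value.** Put $k=\lceil N/4\rceil$. The complexity is subadditive in the horizon, and nondecreasing by Jensen's inequality. So $\mathfrak R_k(R-1)\ge\mathfrak R_N(R-1)/4$.

By monotone convergence, some finite $\mathcal G_0\subset\mathcal G$ has complexity at least $\mathfrak R_k(R-1)-1$. Write $\mathbf g=(g)_{g\in\mathcal G_0}$. For $S\in\mathbb R^{\mathcal G_0}$, define
$$V_k(S)=\|S\|_\infty,\qquad V_{i-1}(S)=\sup_{z,\ |m|\le R-1}\mathbb E\,V_i\bigl(S+\xi\,\mathbf g(z,m+e)\bigr).$$
Each $V_i$ is $1$-Lipschitz in the sup norm. Let $S_i=\sum_{l\le i}\xi_l\,\mathbf g(z_l,m_l+e_l)$. Under any $(R-1)$-strategy, $V_i(S_i)$ is a supermartingale. Thus $V_0(0)\ge\mathfrak R_k(R-1)-1$.

Partition $[-k,k]^{\mathcal G_0}$ into finitely many cubes of side $1/(3k)$. At each step and in each cube, use a move that is $1/(3k)$-optimal at one point of the cube. This strategy has finitely many moves, and $V_i(S_i)$ loses at most $1/k$ per step in conditional mean. Since $|V_i(S_i)-V_i(S_{i-1})|\le1$, each conditional variance is at most one. Therefore
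$$\|S_k\|_\infty\ge\tfrac14\mathfrak R_N(R-1)-2+M,\qquad \mathbb EM=0,\quad\mathbb EM^2\le k.\tag{11}$$

**Step 3: two explanations of one dataset.** Let $\nu$ be the law of $(U,U+\varepsilon)$, where $U$ is uniform on $\{-1,0,1\}$ and $\varepsilon$ is an independent standard normal. Let $\nu_1$ be the law of $(\frac12(\operatorname{sgn}e+\xi),e)$.

The density of $\nu_1$ at $(u,y)$ is $\phi(y)/2$ for $u\in\{0,\operatorname{sgn}y\}$, and zero otherwise. At those points the density of $\nu$ is at least $e^{-1/2}\phi(y)/3\ge\phi(y)/6$. Hence $\nu=\frac13\nu_1+\frac23\nu_0$ for some probability law $\nu_0$.

We embed a run of the strategy from Step 2 into $N$ steps. At time $t$, let $(z,m)$ be its pending move.

- With probability $1/3$, independently of the past, the step is *active*. The strategy receives its next pair $(e,\xi)$. Set $W_t=e$ and $U_t^\pm=\frac12(\operatorname{sgn}e\pm\xi)$.
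- Otherwise the strategy waits. Draw $(U_t^+,W_t)\sim\nu_0$ and set $U_t^-=U_t^+$.

After $k$ active steps, repeat the last move, draw $(U_t^+,W_t)\sim\nu$, and set $U_t^-=U_t^+$.

The data at time $t$ are $Y_t=m+W_t$ and $x_t=(z,\iota(t,m))$, where $\iota$ is a fixed injective labelling of the finitely many pairs $(t,m)$. Put $\mu_t^\pm=m+U_t^\pm$.

For either choice of sign, $(U_t^\pm,W_t)$ has law $\nu$ given the entire past. The joint law of the data and $\mu^\pm$ can therefore be generated as follows.

1. Draw independent uniform $U_1,\dots,U_N\in\{-1,0,1\}$.
2. Define $f_\star(z,\iota(t,m))=m+U_t$, and $f_\star=0$ elsewhere. Then $|f_\star|\le R$.
3. Run the algorithm that queries $x_t$, observes $Y_t$, and uses its seed to draw the activity indicator and the sign from their conditional law given the past and $(U_t^\pm,W_t)=(U_t,Y_t-m)$.

For fixed $U_1,\dots,U_N$, this is an ADC algorithm applied to a fixed objective. Averaging its coverage guarantee shows that the estimators are within $r$ of all the targets formed from $\mu^+$ with probability at least $1-\alpha$. The same holds for $\mu^-$.

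**Step 4: conclusion.** The data are identical in the two explanations, and both coverage events hold with probability at least $\kappa$. At an active step, $\mu_t^+-\mu_t^-=\xi$, and at other steps the difference is zero. If both events hold and $k$ active steps occur, then $\|S_k\|_\infty\le2r$.

For $N\ge N_0(\alpha)$, fewer than $k$ active steps occur with probability at most $\kappa/3$. Chebyshev's inequality gives $\mathbb P(M<-\sqrt{3N/\kappa})\le\kappa/3$. So (11) yields
$$2r\ge\tfrac14\mathfrak R_N(R-1)-2-\sqrt{3N/\kappa}.$$
Together with (10), this proves the bound. For $N<N_0$, use (10) and $\mathfrak R_N\le N\le\sqrt{N_0N}$. ∎

### A.7 Proof of Theorem 5.2(i)

All estimates are uniform over $\mathcal P_N(R)$. By Lemma 4.1, $N\delta_K=O(\sqrt{N\omega})$, and $B$ is at most a power of $\log N$. Comparing $K$ with $\sin(\omega u)/(\pi u)$ and using Plancherel's identity gives
$$\|K\|_\infty\le\frac\omega\pi,\qquad\|K\|_2^2\le\frac\omega\pi,\qquad\|K'\|_2^2=O(\omega^3),\qquad\int K(u)^2\min(1,|u|)\,du=O(\log\omega).\tag{12}$$
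Let $\bar p(y)=N^{-1}\sum_t\phi(y-\mu_t)$. This random density is bounded by one and is $1$-Lipschitz.

**Step 1: a good event.** The following statements hold with probability tending to one.

(a) $|\tau_3|\le\log\omega$. Otherwise at least $\min(n,N-n)$ responses exceed $\log\omega$ in modulus. Markov's inequality excludes this, since $\mathbb E\sum_tY_t^2\le(R^2+1)N$.

(b) The level of $\tau_3$ is at most $\lceil3\log_2N\rceil$. Each response has conditional density at most $\phi(0)$, so the probability that some two responses are within $N^{-3}$ is at most $1/N$.

(c) Consider the $O(N^8)$ dictionary rules whose finite endpoints have modulus at most $N$ and level at most $\lceil3\log_2N\rceil$. For each such $g$, and for both $F=g$ and $F=(K'*g)^2$,
$$\Bigl|\sum_tF(Y_t)-N\int F\bar p\Bigr|\le N^{2/3}.$$
Here $N\int F\bar p=\sum_t\mathbb E_{t-1}F(Y_t)$ and $0\le F\le\omega^2$, so the Azuma–Hoeffding inequality and a union bound apply.

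We work on this event. For large $N$, the three rules in (5) and $\mathbf 1_{(\tau_3,\infty)}$ are among those in (c).

**Step 2: the density at the threshold.** Exactly $n$ responses exceed $\tau_3$. So (c) gives $\int_{\tau_3}^\infty\bar p=\gamma+o(1)$. By concavity of $\Lambda$,
$$\bar p(\tau_3)=\frac1N\sum_t\Lambda\bigl(\bar\Phi(\tau_3-\mu_t)\bigr)\le\Lambda(\gamma)+o(1).$$
The same bound holds at $\tau_1$. By (c) and (12),
$$\|b^{g^{(1)}}\|^2\le(1+o(1))\,N\omega\Lambda(\gamma)/\pi.$$

**Step 3: the scales.** The function $x\log(H/x)$ increases on $[0,N]$, so the second term of $v(g)$ is always $O(\sqrt N)$. For an interval rule of width $h$, (c) gives
$$\|\eta^g\|^2\le Nh+N^{2/3},\qquad\|b^g\|^2\le Nh^2\|K'\|_2^2+N^{2/3}.$$
The widths of $g^{(2)}$ and $g^{(3)}$ are at most $1/(\omega\log\omega)$ and $\omega^{-4}$. We obtain the following deterministic upper bounds.

| Rule | Bound $\bar v^2$ on $v(g)^2$ | Bound on $\log(1/w(g))$ |
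|---|---|---|
| $g^{(1)}$ | $(1+o(1))N\omega\Lambda(\gamma)/\pi$ | $(1+o(1))\log\omega$ |
| $g^{(2)}$ | $CN\omega/\log^2\omega$ | $C\log\omega$ |
| $g^{(3)}$ | $CN\omega^{-3}$ | $C\omega^2$ |

**Step 4: the radii.** In each row, take the least $j$ with $v_j\ge\bar v$. Then $|j|\to\infty$ and $|j|=O(\log^2\omega)$. Hence $v_j=(1+o(1))\bar v$, and $\ell_j(g)=\log(1/w(g))+O(\log\log\omega)$. Substituting in (3) gives
$$r_\alpha(g^{(1)})\le(1+o(1))\sqrt{\frac{2N\omega\Lambda(\gamma)\log\omega}\pi},\qquad r_\alpha(g^{(2)})+r_\alpha(g^{(3)})=O(\sqrt{N\omega}).$$
Divide by $n$, and use $\omega\sim\sqrt{\log N}$ and $2\log\omega\sim\log\log N$. ∎

### A.8 Proof of Theorem 5.2(ii)

We place many small bumps of unknown sign in the density of the first-stage responses. The algorithm finds a bump whose sign the data leave undecided. Its second stage then moves the top-$n$ threshold onto that bump.

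Fix a small $\beta\in(0,1/4)$ with $5\beta\le R^2$. Constants may depend on $\beta$, and $N$ is large. In this subsection,
$$m=\lfloor(1-\beta)N\rfloor,\qquad\omega=\sqrt{(1-\beta)\log N},\qquad J=\lfloor\omega^{1-2\beta}\rfloor,\qquad a=\sqrt{2(1-\beta)\log J}.$$

**Step 1: the bumps.** Let $G_1$ have density $\frac32(1+|x|)^{-4}$; its second moment is one. Put $G=(1-\beta)\delta_0+\beta G_1$ and $p_0=G*\phi$. Then $p_0(y)\ge c(1+|y|)^{-4}$. Define $\tau_0$ by $\int_{\tau_0}^\infty p_0=\gamma$, and let $\tau_j=\tau_0+j\omega^{\beta-1}$ for $j\in[J]$. These points converge uniformly to $\tau_0$.

Choose a real even Schwartz function $k$ whose Fourier transform $\hat k$ takes values in $[0,1]$, is supported in $[-1,1]\setminus\{0\}$, and has integral at least $2(1-\beta)$. Fourier inversion and Plancherel's identity give $k(0)\ge(1-\beta)/\pi$ and $\|k\|_2^2\le k(0)$. Also $\int k=0$, so $x\mapsto\int_x^\infty k$ is a Schwartz function. Define
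$$q_j(y)=c_j\sqrt\omega\,k(\omega(y-\tau_j)),\qquad\psi_j=q_j/p_0,\qquad\Gamma_{ij}=\int\psi_i\psi_j\,p_0,$$
where $c_j>0$ is chosen so that $\Gamma_{jj}=1$.

Dominated convergence gives $c_j^2\to p_0(\tau_0)/\|k\|_2^2$ uniformly in $j$. Hence
$$q_j(\tau_j)^2\ge(1-\beta-o(1))\,\omega\,p_0(\tau_0)/\pi.\tag{13}$$
The rescaled centres $\omega\tau_j$ are $\omega^\beta$ apart, and $k$ decays faster than any power. Therefore
$$\|\psi_j\|_\infty=O(\sqrt\omega),\qquad |\Gamma_{ij}|+|q_i(\tau_j)|\le\omega^{-10}\ \ (i\ne j),\qquad\sup_y\sum_j\Bigl|\int_y^\infty q_j\Bigr|=O(\omega^{-1/2}).\tag{14}$$
Each $\psi_j$ is continuous and vanishes at infinity.

Let $\tilde q_j$ have Fourier transform $e^{\zeta^2/2}\hat q_j(\zeta)$. It is real, it has integral zero, and $\tilde q_j*\phi=q_j$. Its transform is supported in $[-\omega,\omega]$. Bounding the $L^1$ norms of the transform and of its fourth derivative gives
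$$(1+|x|)^4|\tilde q_j(x)|\le C\omega^5e^{\omega^2/2}=N^{(1-\beta)/2+o(1)}.$$
Consequently, for every $\theta\in\{\pm1\}^J$,
$$G_\theta(dx)=G(dx)+\frac a{\sqrt m}\sum_j\theta_j\tilde q_j(x)\,dx$$
is a probability measure bounded above by $(1-\beta)\delta_0+2\beta G_1$. Its convolution with $\phi$ is
$$p_\theta=p_0\Bigl(1+\frac a{\sqrt m}\sum_j\theta_j\psi_j\Bigr),\qquad\|p_\theta/p_0-1\|_\infty\le N^{-1/2+o(1)}.\tag{15}$$

**Step 2: the algorithm and the prior.** The candidate set is $[m+J]$. The algorithm first queries $1,\dots,m$. Let
$$Z_j=m^{-1/2}\sum_{t\le m}\psi_j(Y_t).$$
Define $\widetilde Z_j$ in the same way, with $\psi_j$ replaced by a step function with finitely many steps that is uniformly within $1/m$ of it. Let $\hat\jmath$ be the first minimizer of $|\widetilde Z_j|$. All remaining queries go to $m+\hat\jmath$. This decision is constant on finitely many boxes, so the algorithm is polyhedral.

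Draw $\theta$ uniformly, and then draw $f_\star(1),\dots,f_\star(m)$ independently from $G_\theta$. Set $f_\star(m+j)=\nu_j$, where
$$m\int_{\tau_j}^\infty p_0+(N-m)\bar\Phi(\tau_j-\nu_j)=n.\tag{16}$$
The solutions exist for large $N$ and converge uniformly to $\tau_0-\bar\Phi^{-1}(\gamma)$. This limit tends to zero with $\beta$, so we may assume $|\nu_j|\le1$.

Under $G_\theta$, the squared mean is stochastically dominated by its law under $(1-2\beta)\delta_0+2\beta G_1$. The law of large numbers gives $\sum_{t\le m}\mu_t^2\le3\beta N$ with probability tending to one. On that event the pair belongs to $\mathcal P_N(R)$. A valid interval therefore has miscoverage at most $\alpha+o(1)$ under the prior.

**Step 3: some score is close to zero.** Given $\theta$, the first $m$ responses are i.i.d. with density $p_\theta$. By (14) and (15), for $i\ne j$ the pair $(Z_i,Z_j)$ has mean $a(\theta_i,\theta_j)+O(\omega^{-8})$. Its covariance is within $O(\omega^{-8})$ of the identity.

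We use the multivariate Berry–Esseen theorem [22]. For $m$ i.i.d. centred vectors $X_t\in\mathbb R^2$ with identity covariance, it bounds the error of the normal approximation to their normalized sum, on every convex set, by $C\,\mathbb E\|X_1\|^3/\sqrt m$. After standardization, this error is $O(\omega^{3/2}/\sqrt m)$ here.

The events $A_j=\{|Z_j|\le a^{-2}\}$ thus satisfy
$$\mathbb P(A_j\mid\theta)=\varrho+O(\omega^{-8}),\qquad\mathbb P(A_i\cap A_j\mid\theta)=\varrho^2+O(\omega^{-8}),$$
where
$$\varrho=\mathbb P\bigl(|a+\mathcal N(0,1)|\le a^{-2}\bigr)\sim2a^{-2}\phi(a)=J^{-(1-\beta)+o(1)}.$$
The number of these events that occur has mean $J\varrho+o(1)\to\infty$ and variance at most $J\varrho+o(1)$. By Chebyshev's inequality, one of them occurs with probability tending to one. In that case $|Z_{\hat\jmath}|\le a^{-2}+2m^{-1/2}$. Hence $aZ_{\hat\jmath}\to0$ in probability.

**Step 4: the selected sign is undecided.** Let $\widehat\Gamma_{ij}=m^{-1}\sum_{t\le m}\psi_i(Y_t)\psi_j(Y_t)$. By (15) and Taylor's formula, uniformly in $\theta'\in\{\pm1\}^J$,
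$$\sum_{t\le m}\log\frac{p_{\theta'}(Y_t)}{p_0(Y_t)}=a\,\theta'^\top Z-\frac{a^2}2\theta'^\top\widehat\Gamma\theta'+o(1).$$
Given $\theta$, the mean of $\widehat\Gamma_{ij}$ is within $N^{-1/2+o(1)}$ of $\Gamma_{ij}$, and its variance is at most $N^{-1+o(1)}$. With probability tending to one, all entries of $\widehat\Gamma$ are therefore within $2\omega^{-10}$ of those of the identity. Then $a^2\theta'^\top\widehat\Gamma\theta'=a^2J+o(1)$ for every $\theta'$.

Given the first stage, the law of the second stage does not depend on $\theta$. The posterior odds of $\theta_{\hat\jmath}=1$ are thus $\exp(2aZ_{\hat\jmath}+o_P(1))$. By Step 3,
$$\mathbb P(\theta_{\hat\jmath}=1\mid\mathcal D_N)\to\tfrac12\quad\text{in probability}.\tag{17}$$

**Step 5: the target depends on that sign.** For each $j$, let $Y_t^j=Y_t$ for $t\le m$, and $Y_t^j=\nu_j+\varepsilon_t$ for $t>m$. The observed vector is $Y^{\hat\jmath}$. For fixed $j$ and given $\theta$, the pairs $(\varepsilon_t,Y_t^j)$ are independent. Put $h=(\log\omega)/\sqrt N$. Each of the following statements fails with probability $o(1/J)$, uniformly in $j$ and $\theta$.

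(a) Fewer than $n$ of the $Y_t^j$ exceed $\tau_j+h$, and more than $n$ exceed $\tau_j-h$. By (14) and (16), the expected counts differ from $n$ by at least $cNh$ in the stated directions. Hoeffding's inequality bounds the failure probability by $2e^{-c'\log^2\omega}$.

(b) $\sum_t|\varepsilon_t|\,\mathbf 1\{|Y_t^j-\tau_j|\le h\}\le2Nh$. Each summand has first and second moments at most $h$. Chebyshev's inequality bounds the failure probability by $1/(Nh)$.

(c) The sum $\sum_t\varepsilon_t\mathbf 1\{Y_t^j>\tau_j\}$ is within $Nh$ of its mean, which is $mp_\theta(\tau_j)+(N-m)\phi(\tau_j-\nu_j)$. The summands are bounded in modulus by $|\varepsilon_t|$, so they are uniformly sub-Gaussian. The failure probability is at most $2e^{-c'\log^2\omega}$.

With probability tending to one, these statements hold for all $j$, and hence for $\hat\jmath$. By (a), the set $\mathcal I$ differs from $\{t:Y_t>\tau_{\hat\jmath}\}$ only at indices counted in (b). By (14),
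$$mp_\theta(\tau_j)=mp_0(\tau_j)+\theta_j\,a\sqrt m\,q_j(\tau_j)+o(\sqrt N).$$
Define the statistics
$$V=\frac1n\Bigl(\sum_{t\in\mathcal I}Y_t-mp_0(\tau_{\hat\jmath})-(N-m)\phi(\tau_{\hat\jmath}-\nu_{\hat\jmath})\Bigr),\qquad d=\frac{a\sqrt m\,q_{\hat\jmath}(\tau_{\hat\jmath})}n.$$
Since $n\Delta^{\rm top}=\sum_{t\in\mathcal I}(Y_t-\varepsilon_t)$, with probability tending to one,
$$\bigl|\Delta^{\rm top}-(V-\theta_{\hat\jmath}d)\bigr|\le4Nh/n=o(\rho_N).\tag{18}$$

**Step 6: conclusion.** By (13), uniformly in $\hat\jmath$,
$$\frac{d^2}{\rho_N^2}\ge(1-\beta)^{7/2}(1-2\beta)\frac{p_0(\tau_0)}{\Lambda(\gamma)}-o(1).$$
The leading expression tends to one as $\beta\to0$. Fix $\beta$ so small that $d-4Nh/n>(1-\epsilon)\rho_N$ for all large $N$.

Call an interval *short* if its half-length is at most $(1-\epsilon)\rho_N$. A short interval meets at most one of the two windows of radius $4Nh/n$ centred at $V\pm d$. Both windows are determined by the data. By (17) and (18), under the prior,
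$$\alpha+o(1)\ge\mathbb P(\text{miscoverage})\ge\tfrac12\,\mathbb P(\text{short})-o(1).$$
The interval therefore fails to be short with prior probability at least $1-2\alpha-o(1)$. The prior puts mass $1-o(1)$ on $\mathcal P_N(R)$, so the same bound holds for some objective in that class. ∎
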